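# Exact Sampling in Finite Time via IPM-Regularized Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein gradient flow of an integral probability metric (IPM) plus a multiple of the KL divergence. Existing theory for entropy-regularized objectives gives exponential convergence. We prove that this flow can reach its target *exactly, in finite time*. On the torus, the Sup-MMD, total variation and Wasserstein-1 regularized flows arrive by an explicit time that is independent of the source distribution. Exactness survives a fixed error in the score, and the proximal scheme needs only $O(\log\log(1/\epsilon))$ steps. For a kernel MMD with a regular spectrum $e^{-\Phi(|\omega|)}$, every target with bounded log-density is reached in finite time if and only if $\int^\infty\Phi(\omega)\omega^{-3}\mathrm d\omega<\infty$. The Gaussian kernel narrowly fails this test, and its worst-case rate is doubly exponential. On $\mathbb R^d$, Gaussian tails of the target form a second such threshold.

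## 1 Introduction

Transport-based samplers move a source distribution $\mu_0$ toward a target $\nu$ along the Wasserstein gradient of an objective. The paper *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows* (cited as DTS) proposed the objective $\mathrm{IPM}_{\mathcal F}(\mu,\nu)+\lambda\mathrm{KL}(\mu\|\nu)$. Formally, its particles follow

$$\frac{\mathrm d}{\mathrm dt}X_t=-\nabla f_t(X_t)-\lambda\nabla\log\frac{\mathrm d\mu_t}{\mathrm d\nu}(X_t),\qquad X_t\sim\mu_t, \tag{1}$$

where $f_t$ is an optimal critic. DTS treats this objective through the Polyak-Łojasiewicz (PL) condition, introduces an IPM called Sup-MMD, and leaves the convergence rate of the Sup-MMD regularized flow open.

We show that PL analysis misses the main effect of the regularizer. The IPM is not squared, so the critic keeps unit size as $\mu_t$ approaches $\nu$. It therefore removes an expanding band of low frequencies, while the KL term dissipates the remaining frequencies at an increasing rate. We obtain three results.

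1. **Exact arrival.** The flow equals $\nu$ after a finite time, even with an inexact score (Section 2). On the torus this covers Sup-MMD (Section 3).
2. **A threshold for tails.** On $\mathbb R^d$, with Lipschitz critics, targets with tails $e^{-|x|^p}$ are reached in finite time when $p>2$. For $p=2$, which includes Gaussian mixtures, the rate is doubly exponential, and this is sharp (Section 3).
3. **A threshold for kernels.** An integral test decides which kernels give exact sampling (Section 4).

**Motivations** The KL flow alone cannot arrive in finite time, because its semigroup is injective. For a convex functional plus entropy, the best guarantees we know require time, or a number of proximal steps, of order $\log(1/\epsilon)$ (Nitanda et al., 2022; Chizat, 2022; Lascu et al., 2024; Wang & Chizat, 2026). For MMD alone, Chizat et al. (2026) prove an exponential rate for the Coulomb kernel and local polynomial rates for smoother Sobolev kernels. The sum of the two terms is faster than any of these rates. Appendix F discusses earlier work and the ideas we borrow.

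**Notations** $\mathcal X$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and $\hat\mu(\omega)=\int e^{-i\omega\cdot x}\mathrm d\mu$. We write $D(\mu,\mu')=\sup_{f\in\mathcal F}|\int f\,\mathrm d(\mu-\mu')|$. For bounded $\psi$, $\|\psi\|_{\mathcal F}$ is the least constant with $|\int\psi\,\mathrm d(\mu-\mu')|\le\|\psi\|_{\mathcal F}D(\mu,\mu')$ for all absolutely continuous $\mu,\mu'$. Given a reference distribution $m_0$, $\|\cdot\|$ is the $L_2(m_0)$ norm and $\mathrm{Ent}(g^2)=\int g^2\log(g^2/\|g\|^2)\,\mathrm dm_0$. Functional inequalities concern locally Lipschitz $g$ with $\|g\|+\|\nabla g\|<\infty$. Constants $c,C>0$ may change between lines.

## 2 Wasserstein Proximal Descent

In practice the critic is fitted to data and the score is learned. We therefore allow each term to see its own approximation of $\nu$:

$$\mathcal L(\mu)=D(\mu,\nu_{\rm d})+\lambda\,\mathrm{KL}(\mu\|\nu_{\rm s}),\qquad \tau:=D(\nu,\nu_{\rm d}). \tag{2}$$

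The objective of DTS is the case $\nu_{\rm d}=\nu_{\rm s}=\nu$.

**Proximal scheme** Neither term of (2) is smooth, and explicit steps can fail for KL (Xu & Li, 2024). We use the implicit steps of Jordan et al. (1998), starting from $\mu^0=\mu_0$:

$$\mu^{k+1}=\arg\min_\mu\Big\{\mathcal L(\mu)+\frac1{2\eta}W_2^2(\mu,\mu^k)\Big\}. \tag{3}$$

Each step is realized by a deterministic transport map. A *flow* is a curve $(\mu_t)$ such that, along some sequence $\eta\to0$, $\mu^{\lceil t/\eta\rceil}\to\mu_t$ weakly for every $t$. This is the standard meaning of (1) for nonsmooth objectives. Flows exist (Appendix A), and our results hold for all of them.

**Assumption 1.**

1. *Every $f\in\mathcal F$ satisfies $|f|\le1$, and $\mathrm{KL}(\mu_0\|\nu_{\rm s})<\infty$.*
2. *$m_0$ has a positive continuous density, $\mathrm{Ent}(g^2)\le R\|\nabla g\|^2$ for some $R\ge1$, and $\log(\mathrm d\nu_{\rm s}/\mathrm dm_0)$ is bounded.*
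3. *$h=\log(\mathrm d\nu_{\rm s}/\mathrm d\nu)$ is bounded, and $\lambda\|h\|_{\mathcal F}\le1-\delta$ for some $\delta\in(0,1]$.*

**Remark 1.** *The score error is $\nabla h$. An exact score satisfies the third condition with $\delta=1$ for every $\lambda$.*

We measure progress by $E(\mu)=\lambda^{-1}(\mathcal L(\mu)-\mathcal L(\nu)-2\tau)_+$. Since $\mathrm{KL}(\mu\|\nu_{\rm s})-\mathrm{KL}(\nu\|\nu_{\rm s})=\mathrm{KL}(\mu\|\nu)-\int h\,\mathrm d(\mu-\nu)$, the triangle inequality gives

$$\delta D(\mu,\nu)+\lambda\mathrm{KL}(\mu\|\nu)\le\mathcal L(\mu)-\mathcal L(\nu)+2\tau\le\lambda E(\mu)+4\tau. \tag{4}$$

The next assumption quantifies the richness of $\mathcal F$.

**Assumption 2** (Approximation). *There is a nonincreasing $\Psi:(0,R]\to[0,\infty)$ such that, for every $r$ and $g$, some bounded $\psi$ satisfies*

$$\|g-\psi\|^2\le r\|\nabla g\|^2,\qquad\|\psi\|_{\mathcal F}^2\le e^{\Psi(r)}\|\nabla g\|^2.$$

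With $\mathrm{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$, set

$$\kappa=\exp\Big(\frac2\lambda+\mathrm{osc}\log\frac{\mathrm d\nu_{\rm s}}{\mathrm dm_0}\Big),\qquad\theta=\min\Big\{1,\frac\delta\lambda\Big\},\qquad\Lambda(r)=2\Psi(r)+2\log\frac{9\kappa R}{\theta r}.$$

Here $\kappa$ is the Holley–Stroock factor that also enters the usual PL constant.

**Convergence under a super log-Sobolev inequality** Our first result needs no regularity of the critics.

**Assumption 3** (Super log-Sobolev inequality). *For all $r\in(0,R]$, $\mathrm{Ent}(g^2)\le r\|\nabla g\|^2+\Psi(r)\|g\|^2$.*

**Example 1.** *The uniform distribution on $\mathbb T^d$ has $R=2$ (Weissler, 1980). It satisfies Assumption 3 whenever $\Psi(r)\ge\Psi_d(r):=d\log(1+2\pi/\sqrt r)$ (Appendix D).*

**Theorem 1.** *Under Assumptions 1, 2 and 3, there is an absolute constant $C$ such that, for $\epsilon\in(0,1)$, every flow satisfies $E(\mu_t)\le\epsilon$ whenever*

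$$t\ge\frac{C\kappa}\lambda\int_0^R\min\big\{\Lambda(r),\ \log\max\{E(\mu_0),1/\epsilon\}\big\}\,\mathrm dr.$$

*In particular, if $\Psi$ is integrable, then for every source distribution*

$$\delta D(\mu_t,\nu)+\lambda\mathrm{KL}(\mu_t\|\nu)\le4\tau\qquad\text{for all }t\ge T_*:=\frac{C\kappa}\lambda\int_0^R\Lambda(r)\,\mathrm dr .$$

*When $\tau=0$, this says that $\mu_t=\nu$ for all $t\ge T_*$. Moreover, if $\Psi(r)=O(\log(eR/r))$, then (3) with any fixed $\eta$ reaches $E(\mu^k)\le\epsilon$ in $O(\log\log(1/\epsilon))$ steps.*

Appendix B contains the proof. Its main step is a PL inequality whose constant tends to infinity as $E\to0$.

**Convergence under Lipschitz critics** On $\mathbb R^d$, Assumption 3 excludes Gaussian tails. It can be dropped when the critics are Lipschitz.

**Assumption 4** (Lipschitz critics). *$\mathcal X=\mathbb R^d$ and $m_0$ is log-concave. The functions in $\mathcal F$ and $\log(\mathrm d\nu_{\rm s}/\mathrm dm_0)$ have a common Lipschitz constant. Also $\tau=0$ and $\chi^2(\mu_0\|\nu)<\infty$.*

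**Theorem 2.** *Under Assumptions 1, 2 and 4, there is $C$, depending on the problem and on $\mu_0$ but not on $\epsilon\in(0,1)$, such that every flow satisfies $E(\mu_t)\le\epsilon$ whenever*

$$t\ge C+C\int_0^R\min\{\Psi(r),\log(1/\epsilon)\}\,\mathrm dr.$$

*If $\Psi$ is integrable, then $\mu_t=\nu$ after a finite time.*

Appendix C proves this by coupling $E$ to a functional that controls the tails.

## 3 Application 1: The Sup-MMD Regularized Flow

**Sup-MMD** DTS maximizes the MMD over the frequency distribution $\varsigma$ of a shift-invariant kernel. Without the random feature approximation, this gives

$$\sup_\varsigma\Big(\int|\hat\mu-\hat\nu|^2\mathrm d\varsigma\Big)^{1/2}=\sup_\omega|\hat\mu(\omega)-\hat\nu(\omega)|,$$

which is the IPM of the functions $\cos(\omega\cdot x+\vartheta)$. On the torus, $\omega$ ranges over $\mathbb Z^d$.

**Corollary 1.** *Let $m_0$ be uniform on $\mathbb T^d$. Let $D$ be Sup-MMD, total variation, or $W_1$ divided by the diameter of $\mathbb T^d$. Under Assumption 1 with $\nu_{\rm d}=\nu$, every flow satisfies*

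$$\mu_t=\nu\qquad\text{for all }t\ge\frac{C\kappa}\lambda\Big(d+\log\frac\kappa\theta\Big),$$

*with $C$ absolute. The scheme (3) reaches $\mathrm{KL}(\mu^k\|\nu)\le\epsilon$ in $O(\log\log(1/\epsilon))$ steps.*

**Remark 2.** *Taking $\nu_{\rm s}$ uniform removes the target score altogether. The flow of Sup-MMD plus $\lambda$ times the negative entropy then reaches $\nu$ exactly, at a fixed positive temperature, provided $\lambda\sum_{n\ne0}|\widehat{\log\nu}(n)|<1$.*

**Unbounded domains** Let $m_0=e^{-V}\mathrm dx$ on $\mathbb R^d$, where $V$ is convex and $C^1$. Suppose that for some $p\ge2$,

$$x\cdot\nabla V(x)\ge c|x|^p-C,\qquad|\nabla V(x)|\le C(1+|x|^{p-1}). \tag{5}$$

Such an $m_0$ satisfies a log-Sobolev inequality, since it is log-concave with sub-Gaussian tails (Bobkov, 1999). We say that $D$ has *order* $q\in(0,2]$ if $D\ge c\,\mathrm{MMD}_k$ for a shift-invariant kernel with spectral density at least $ce^{-C|\omega|^q}$.

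**Example 2.** *The following have Lipschitz critics and order $1$: Sup-MMD with a budget $\int|\omega|^2\mathrm d\varsigma\le G^2$, the bounded Lipschitz metric, and the MMD of an inverse multiquadric or $C^2$ Matérn kernel. The Gaussian MMD has order $2$. Every finite mixture of unit-variance Gaussians is an admissible $\nu_{\rm s}$ with $p=2$. This includes the synthetic target of DTS.*

**Corollary 2.** *Suppose that Assumptions 1 and 4 and (5) hold, and that $D$ has order $q$.*

1. *If $p>2$ and $q<2$, every flow equals $\nu$ after a finite time.*
2. *If $p=2$ and $q<2$, then $\mathrm{KL}(\mu_t\|\nu)\le\epsilon$ after time $O(\log\log(1/\epsilon))$.*
3. *If $q=2$, the same accuracy is reached after time $O((\log\log(1/\epsilon))^3)$.*

The second statement cannot be improved.

**Proposition 1.** *Let $\nu=\nu_{\rm s}=\nu_{\rm d}=\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,I/2)$. For any uniformly bounded and uniformly Lipschitz $\mathcal F$, every flow satisfies $\mathrm{KL}(\mu_t\|\nu)\ge\exp(-Ce^{4\lambda t})$.*

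The statements of this section are proved in Appendix D.

## 4 Application 2: Which Kernels Sample Exactly

On $\mathbb T^d$, with $m_0$ uniform, consider

$$k(x,y)=\sum_{n\in\mathbb Z^d}e^{-\Phi(|n|)}e^{in\cdot(x-y)},\qquad D(\mu,\nu)^2=\sum_ne^{-\Phi(|n|)}|\hat\mu(n)-\hat\nu(n)|^2.$$

We assume that $k(x,x)\le1$, that $\Phi$ is nondecreasing, and that $\Phi(\omega)/\omega$ is eventually monotone.

**Theorem 3.** *Fix $d\ge1$ and $\lambda>0$, and let $\nu_{\rm d}=\nu$.*

1. *If $\int_1^\infty\Phi(\omega)\omega^{-3}\mathrm d\omega<\infty$, then under Assumption 1 every flow equals $\nu$ after a finite time independent of $\mu_0$.*
2. *If $\int_1^\infty\Phi(\omega)\omega^{-3}\mathrm d\omega=\infty$, there are real-analytic densities $\nu$, arbitrarily close to $1$ in the uniform norm, with the following property. Even with $\nu_{\rm s}=\nu$, every flow from the uniform distribution satisfies $\mu_t\ne\nu$ for all $t$.*
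3. *For the periodic Gaussian kernel, $\Phi(\omega)=\sigma^2\omega^2/2+\mathrm{const}$, Assumption 1 implies $E(\mu_t)\le\exp(-e^{ct})$ for large $t$. For the targets in part 2, $E(\mu_t)\ge\exp(-e^{Ct})$ for large $t$.*

The proof is in Appendix E. For the converse we build a target on which removing one Fourier mode passes a fixed fraction of its amplitude to the next. A triangular change of variables makes all couplings between modes nonnegative, so that no cancellation can stop this cascade.

**Remark 3.** *If $\nu_{\rm d}$ is the empirical distribution of $N$ independent samples from $\nu$, then $\mathbb E\tau\le N^{-1/2}$. For the kernels in part 1, Theorem 1 gives $\mathbb E\,\mathrm{KL}(\mu_t\|\nu)\le4/(\lambda\sqrt N)$ after a time that does not depend on $N$.*

## Conclusion

An unsquared IPM turns the KL flow into an exact sampler with a finite running time, and it corrects score errors that the critic class can represent. Gaussian decay marks the limit of this effect, both in the spectrum of the kernel and in the tails of the target.

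Our results concern infinitely many particles, exact critics and implicit steps, and they do not bound the cost of one step. The factor $\kappa$ is exponential in $1/\lambda$, as in earlier PL bounds. On $\mathbb R^d$ we cover Sup-MMD only with a frequency budget, and we do not know whether the cube in Corollary 2 is needed.

## A The Proximal Step

Sublevel sets of $\mathrm{KL}(\cdot\|\nu_{\rm s})$ are weakly compact in $L_1$. On them, weak convergence of measures therefore implies convergence against bounded measurable functions, so $\mathcal L$ is weakly lower semicontinuous. The log-Sobolev inequality gives finite second moments on these sets. By strict convexity, (3) has a unique solution, and $\sum_kW_2^2(\mu^{k+1},\mu^k)\le2\eta\mathcal L(\mu_0)$. Flows then exist and are $W_2$-continuous (Ambrosio et al., 2008, Proposition 2.2.3).

A *critic at $\mu$* is a subgradient at $\mu$ of the continuous convex function $D(\cdot,\nu_{\rm d})$ on $L_1$. Critics lie in the weak\* closed convex hull of $\pm\mathcal F$. They thus satisfy $|f|\le1$ and inherit any Lipschitz bound of $\mathcal F$. Given a critic $f$ at $\mu$, we write

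$$m\propto e^{-f/\lambda}\nu_{\rm s},\qquad g=\sqrt{\frac{\mathrm d\mu}{\mathrm dm}},\qquad I=4\int|\nabla g|^2\mathrm dm,\qquad a=\operatorname{ess\,inf}\frac{\mathrm dm}{\mathrm dm_0}.$$

Then $1/\kappa\le a\le1$, $\ a\le\mathrm dm/\mathrm dm_0\le a\kappa$, and $\|\nabla g\|^2\le I/(4a)$.

**Lemma 1** (Descent lemma). *There is a critic at $\mu=\mu^{k+1}$ for which $\log g$ is locally Lipschitz and $x\mapsto x+\eta\lambda\nabla\log g^2(x)$ is the optimal map from $\mu^{k+1}$ to $\mu^k$. Consequently,*

$$\mathcal L(\mu^k)-\mathcal L(\mu^{k+1})\ge\tfrac12\eta\lambda^2I.$$

*Proof.* The Moreau–Rockafellar sum rule in $L_1$ gives a critic such that $\mu$ minimizes $\mathrm{KL}(\cdot\|m)+W_2^2(\cdot,\mu^k)/(2\eta\lambda)$. Let $\rho=g^2$ and $c(x,y)=\mathrm{dist}(x,y)^2/(2\eta\lambda)$, and let $\gamma$ be an optimal plan from $\mu$ to $\mu^k$.

Take a Borel set $A\subset\mathcal X^2$ and a bounded set $B$ with $m(B)>0$. Replace a fraction $\epsilon$ of $\gamma|_A$ by the product of $m(\cdot\,|B)$ with the second marginal of $\gamma|_A$. By convexity, the difference quotients of $\rho\log\rho$ converge monotonically as $\epsilon\downarrow0$. Minimality gives

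$$\int_A\int\big[\log\rho(x')+c(x',y)-\log\rho(x)-c(x,y)\big]\,m(\mathrm dx'|B)\,\gamma(\mathrm dx,\mathrm dy)\ge0.$$

Hence $\rho>0$ a.e. Moreover, for $\gamma$-a.e. $(x,y)$, the function $\ell_{x,y}=\log\rho(x)+c(x,y)-c(\cdot,y)$ is at most $\log\rho$ a.e.

Let $\ell$ be the supremum of these continuous functions. It equals a countable supremum, so $\ell\le\log\rho$ a.e. Since $\ell_{x,y}(x)=\log\rho(x)$, equality holds a.e. The function $\ell$ is semiconvex and finite a.e., hence locally Lipschitz. For $\gamma$-a.e. $(x,y)$, it is differentiable at $x$ and touches $\ell_{x,y}$ there from above. Thus $y=x+\eta\lambda\nabla\ell(x)$ and $W_2^2(\mu,\mu^k)=\eta^2\lambda^2I$. Using $\mu^k$ as a competitor in (3) gives the inequality. $\square$

When $f$ and $\log\nu_{\rm s}$ are locally Lipschitz, Taylor expansion along this map and integration by parts give, for $\zeta\in C_c^\infty$,

$$\int\zeta\,\mathrm d(\mu^{k+1}-\mu^k)=\eta\int\big[\lambda\Delta\zeta+(\lambda\nabla\log\nu_{\rm s}-\nabla f)\cdot\nabla\zeta\big]\mathrm d\mu^{k+1}+O\big(W_2^2(\mu^{k+1},\mu^k)\big). \tag{6}$$

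The error terms sum to $O(\eta)$.

## B Proof of Theorem 1

The entropy sandwich of Nitanda et al. (2022) and Chizat (2022) bounds the gap by $\mathrm{KL}(\mu\|m)$. For an unsquared IPM, $m$ may be replaced by any sufficiently small tilt of it.

**Lemma 2** (Tilted sandwich). *If $\lambda\|\psi\|_{\mathcal F}\le\delta/2$ and $m^\psi\propto e^\psi m$, then $E(\mu)\le2\,\mathrm{KL}(\mu\|m^\psi)$.*

*Proof.* The subgradient inequality gives $\int f\,\mathrm d(\mu-\nu)\ge D(\mu,\nu_{\rm d})-D(\nu,\nu_{\rm d})$. Therefore

$$\begin{aligned}\lambda\mathrm{KL}(\mu\|m^\psi)&\ge\lambda\mathrm{KL}(\mu\|m^\psi)-\lambda\mathrm{KL}(\nu\|m^\psi)\\&=\lambda\mathrm{KL}(\mu\|\nu_{\rm s})-\lambda\mathrm{KL}(\nu\|\nu_{\rm s})+\int(f-\lambda\psi)\,\mathrm d(\mu-\nu)\\&\ge\mathcal L(\mu)-\mathcal L(\nu)-\tfrac\delta2D(\mu,\nu).\end{aligned}$$

By (4), the last line is at least $\frac12(\mathcal L(\mu)-\mathcal L(\nu)-2\tau)$. $\square$

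We now choose the tilt to absorb the low frequencies of $g$.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $J\ge4$ and $v=(g-J)_+$. If $\kappa rI<E(\mu)\le e^{-\Lambda(r)}$, then $\|v\|^2\le e^{-\Psi(r)}$ and*

$$E(\mu)\le C_J\kappa rI+4a\kappa\int v^2\log v^2\,\mathrm dm_0,$$

*where $C_J$ depends only on $J$.*

*Proof.* Put $s=\|\nabla g\|$ and $A=9\kappa Re^{\Psi(r)}$, so that $e^{-\Lambda(r)}=\theta^2r^2/A^2$. The hypothesis gives

$$s^2\le\kappa I/4\le\theta^2r/(4A^2). \tag{7}$$

Take $\psi$ from Assumption 2 and set $\beta=e^{\Psi(r)/2}s$. Since $D\le2$, we have $\mathrm{osc}\,\psi\le2\|\psi\|_{\mathcal F}$, so $|\psi-\bar\psi|\le\beta$ for some constant $\bar\psi$. Then

$$\|g-\bar\psi\|_{L_2(m)}\le\beta+\sqrt{\kappa r}\,s<1.$$

As $g\ge0$ and $\|g\|_{L_2(m)}=1$, this forces $\bar\psi>0$ and $|\bar\psi-1|\le\beta+\sqrt{\kappa r}\,s$. Thus $\varphi=\psi-1$ satisfies $|\varphi|\le\sqrt A\,s\le1$. By (7), $|e^\varphi-\psi|\le\varphi^2\le As^2\le\sqrt r\,s$. It follows that

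$$\|g-e^\varphi\|^2\le4rs^2\le e^{-\Psi(r)},\qquad\lambda\|2\varphi\|_{\mathcal F}\le2\lambda\beta\le\delta/2.$$

The bound on $\|v\|$ follows from $v\le|g-e^\varphi|$.

For $x\ge0$, $y\in[1/e,e]$ and $v=(x-J)_+$,

$$0\le x^2\log\frac{x^2}{y^2}-x^2+y^2\le C_J(x-y)^2+2v^2\log v^2. \tag{8}$$

For $x\le4$, the upper bound holds because the middle expression vanishes to second order at $x=y$. On bounded subsets of $[4,\infty)$ it holds because $(x-y)^2\ge1$. For large $x$, the last term dominates.

Substitute $x=g$ and $y=e^\varphi$. The $m$-integral of the middle expression is $\mathrm{KL}(\mu\|m^{2\varphi})+Z-1-\log Z$ with $Z=\int e^{2\varphi}\mathrm dm$, which is at least $\mathrm{KL}(\mu\|m^{2\varphi})$. The integrand is nonnegative, so this integral is at most $a\kappa$ times the $m_0$-integral. Lemma 2 and (8) give

$$E(\mu)\le2a\kappa\Big(4C_Jrs^2+2\int v^2\log v^2\,\mathrm dm_0\Big).$$

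We conclude using $4as^2\le I$. $\square$

Define $\varrho(u)=\inf\{r\in(0,R]:\Lambda(r)\le|u|\}$, with $\inf\emptyset=R$. Since $\Lambda$ is strictly decreasing and unbounded, $\varrho$ is positive and continuous. By Fubini's theorem,

$$\int_0^U\varrho(u)\,\mathrm du=\int_0^R\min\{\Lambda(r),U\}\,\mathrm dr. \tag{9}$$

**Lemma 4.** *Fix $c,U>0$. Let $H_k\ge0$ be nonincreasing with $H_0\le e^U$. Suppose that $H_k\ge(1+c\eta/\varrho(\log H_{k+1}))H_{k+1}$ whenever $H_{k+1}>0$. If $\eta$ is small in terms of $c,U,\varrho$, then $H_k\le e^{-U}$ once $ck\eta>8\int_0^U\varrho$.*

*Proof.* Let $u_k=\log H_k$. While $u_{k+1}\ge-U$, the interval $[u_{k+1},u_k]$ has length at least $c\eta/(2\varrho(u_{k+1}))$. By uniform continuity, $\varrho\ge\varrho(u_{k+1})/2$ on its initial part of that length. Each such step therefore uses at least $c\eta/4$ of the total $\int_{-U}^U\varrho$. $\square$

*Proof of Theorem 1.* We claim that, whenever $E=E(\mu)>0$,

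$$E\le C\kappa\,\varrho(\log E)\,I. \tag{10}$$

Lemma 2 with $\psi=0$ and the comparison of Holley & Stroock (1987) give $E\le2\mathrm{KL}(\mu\|m)\le2a\kappa\,\mathrm{Ent}(g^2)$. Assumption 1 then yields

$$E\le\kappa RI/2. \tag{11}$$

It remains to prove $E\le C\kappa rI$ when $|\log E|\ge\Lambda(r)$.

If $E\ge e^{\Lambda(r)}$, then $E\ge4\kappa\Psi(r)$. Assumption 3 and $\|g\|^2\le1/a$ give $E\le\kappa rI/2+2\kappa\Psi(r)$, so $E\le\kappa rI$.

If $E\le e^{-\Lambda(r)}$, then either $E\le\kappa rI$ or Lemma 3 applies with $J=4$. In the latter case, Assumption 3 gives

$$\int v^2\log v^2\,\mathrm dm_0\le r\|\nabla v\|^2+(\Psi(r)+\log\|v\|^2)\|v\|^2\le\frac{rI}{4a}.$$

This proves (10).

By Lemma 1 and (10), $E_k=E(\mu^k)$ satisfies the recursion of Lemma 4 with $c=\lambda/(2C\kappa)$. Take $U=\log\max\{E_0,1/\epsilon\}$, use (9), and let $\eta\to0$ by lower semicontinuity. This gives the first statement. The second follows by letting $\epsilon\to0$ and using (4).

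If $\Psi(r)=O(\log(eR/r))$, then $\varrho(u)\le Ce^{-\alpha|u|}$ for some $\alpha\in(0,1)$. By (11), $E_k$ decreases geometrically. The recursion gives $E_k\ge c\eta E_{k+1}^{1-\alpha}$ once $E_{k+1}\le1$. Hence $E_{k+1}\le E_k^{1+\alpha}$ for all large $k$, which proves the last statement. $\square$

## C Proof of Theorem 2

Let $K=16\kappa$, $w=\mathrm d\mu/\mathrm dm_0$, $z=(w-K)_+$ and $Q(\mu)=\|z\|^2$. Since $\mathrm{osc}\,h\le2/\lambda$, we have $\mathrm d\nu/\mathrm dm_0\le\kappa$. Hence $Q(\mu_0)<\infty$, and by (4),

$$m_0(w>K)\le\big\|\sqrt w-\sqrt{\mathrm d\nu/\mathrm dm_0}\big\|^2\le\mathrm{KL}(\mu\|\nu)\le E(\mu). \tag{12}$$

Below, quantities without an index refer to $\mu=\mu^{k+1}$.

**Lemma 5.** *For small $\eta$, $\ Q(\mu^k)-Q\ge\eta\lambda\big(\|\nabla z\|^2-CQ-CE\big)$.*

*Proof.* For $N\ge2K$, let $\phi_N$ be the $C^1$ function that vanishes on $[0,K]$ and has $\phi_N''(w)=2\min\{1,N/w\}$ for $w>K$. Put $Q_N(\mu)=\int\phi_N(w)\,\mathrm dm_0$. This is finite when the entropy is finite, and $Q_N\uparrow Q$.

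The function $P_N(w)=w\phi_N'(w)-\phi_N(w)$ has derivative $2\min\{w,N\}1_{w>K}$, so $P_N(w)/w$ is nonnegative and nondecreasing. Also, $\phi_N$ is convex, superlinear and doubling. For such integrands and log-concave $m_0$, the functional $Q_N$ is geodesically convex, and $\nabla P_N(w)/w$ is a Wasserstein subgradient whenever it lies in $L_2(\mu)$ (Ambrosio et al., 2008, Theorems 9.4.12 and 10.4.9).

By Assumption 4, $\nabla\log g^2=\nabla w/w+b$, where $|b|\le G$ for a fixed $G$. Since $I<\infty$, the $L_2$ condition holds. Lemma 1 and Young's inequality give

$$\begin{aligned}\frac{Q(\mu^k)-Q_N(\mu)}{\eta\lambda}&\ge\int\nabla P_N(w)\cdot\Big(\frac{\nabla w}w+b\Big)\mathrm dm_0\\&\ge\int_{w>K}\min\{w,N\}\Big(\frac{|\nabla w|^2}w-G^2w\Big)\mathrm dm_0.\end{aligned}$$

For $w>K$ we have $w\min\{w,N\}\le4\phi_N(w)+2K^2$. When $w>N$, this follows from $\phi_N(w)\ge(N-K)(w-K)$. Assume $4\eta\lambda G^2<1$, collect the terms in $Q_N(\mu)$, use (12), and let $N\to\infty$ by monotone convergence. $\square$

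*Proof of Theorem 2.* Suppose that $E\le e^{-\Lambda(r)}$. We derive two estimates.

First take $J=4\kappa$ in Lemma 3. Since $g^2\le\kappa w$, we have $v^2\le\kappa z$, and so $v^2\log v^2\le v^4\le\kappa^2z^2$. Whether or not $E>\kappa rI$, it follows that

$$E\le C(rI+Q). \tag{13}$$

Next apply Assumption 2 to $z$, with $s=\|\nabla z\|$. By (12), $z$ vanishes on a set of measure at least $1/2$. Its approximant therefore has $\operatorname{ess\,inf}|\psi|\le\sqrt{2r}\,s$. Since $\mathrm{osc}\,\psi\le2e^{\Psi(r)/2}s$, we get $|\psi|\le4\sqrt R\,e^{\Psi(r)/2}s$. Using (12) again,

$$\sqrt Q\le\|z-\psi\|+\|\psi\|_\infty\,m_0(w>K)^{1/2}\le2\sqrt r\,\|\nabla z\|. \tag{14}$$

Let $H_k=E(\mu^k)+Q(\mu^k)$. Lemmas 1 and 5, with (13) and (14), give

$$H_k-H_{k+1}\ge\eta\lambda\Big(\frac{rI+Q}{4r}-CH_{k+1}\Big)\ge\eta\lambda\Big(\frac cr-C\Big)H_{k+1}.$$

Hence there are $c,r_1>0$ such that

$$H_k\ge(1+c\eta/r)H_{k+1}\qquad\text{if }r\le r_1\text{ and }E(\mu^{k+1})\le e^{-\Lambda(r)}. \tag{15}$$

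The following time bounds are uniform in small $\eta$. By (11), which uses only Assumption 1, $E$ falls below $e^{-\Lambda(r_1)}$ in bounded time. During this time $Q$ stays bounded by Lemma 5. Then (15) with $r=r_1$ brings $H$ below $e^{-\Lambda(r_1)}$ in bounded time.

From then on, since $E\le H$, we may let $r$ decrease to $\varrho(\log H_{k+1})$ in (15). We conclude by Lemma 4, (9) and lower semicontinuity of $E$, noting that $\Lambda-2\Psi$ is integrable. $\square$

## D Proofs of the Examples and of Section 3

*Proof of Example 1.* Let $d=1$ and $\|g\|=1$. Then $\max g^2\le1+2\pi\|g'\|$, so

$$\mathrm{Ent}(g^2)\le\log(1+2\pi\|g'\|)\le\log(1+2\pi/\sqrt r)+r\|g'\|^2.$$

Subadditivity of entropy under products gives the general case. $\square$

*Proof of Corollary 1.* Let $\psi$ be the Fourier truncation of $g$ to $|n|\le r^{-1/2}$. Then $\|g-\psi\|^2\le r\|\nabla g\|^2$, and by Cauchy–Schwarz,

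$$\sum_{0<|n|\le r^{-1/2}}|n||\hat g(n)|\le(1+2/\sqrt r)^{d/2}\|\nabla g\|.$$

For each of the three metrics, $\|\psi\|_{\mathcal F}$ is at most $\pi\sqrt d$ times this sum. Theorem 1 applies with $\Psi=\Psi_d+\log(\pi^2d)$, whose integral is $O(d)$. $\square$

*Proof of Example 2.* Functions in the unit ball of the RKHS with frequency distribution $\varsigma$ have Lipschitz constant at most $(\int|\omega|^2\mathrm d\varsigma)^{1/2}$. The first two metrics dominate a multiple of the MMD with $\varsigma\propto e^{-C|\omega|}$ for large $C$. For the named kernels, the claims follow from their spectral densities.

For a mixture with centers $a_i$, let $\Pi$ be the projection onto their convex hull, and set $V=\frac12|x-\Pi x|^2+\mathrm{const}$. This $V$ is convex and satisfies (5). Some center satisfies $(x-\Pi x)\cdot(a_i-\Pi x)=0$, so $\min_i|x-a_i|^2-|x-\Pi x|^2$ is bounded. Thus $V+\log\nu_{\rm s}$ is bounded. Its gradient is a difference of two points of the hull, so it is also Lipschitz. $\square$

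*Proof of Corollary 2.* We verify Assumption 2. We may center $g$, and the Poincaré inequality then gives $\|g\|\le Cs$ with $s=\|\nabla g\|$. For $Z=|x|^{p-2}x$ and compactly supported $g$,

$$\int(Z\cdot\nabla V-\nabla\cdot Z)g^2\,\mathrm dm_0=2\int g\,Z\cdot\nabla g\,\mathrm dm_0.$$

By (5), Young's inequality and a cutoff argument, $\||x|^{p-1}g\|\le C(\|g\|+s)\le Cs$ in general.

For $L\ge1$, let $g_1=\chi(\cdot/L)g$, where $\chi$ is a smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$. Then $\|g-g_1\|\le CL^{1-p}s$ and $\|\nabla g_1\|\le Cs$.

Choose $\Omega=CL^{p-1}\ge\max\{e,\sup_{B_{2L}}|\nabla V|\}$. Convexity gives $V(x+y)\ge V(x)-\Omega|y|$ for $x\in B_{2L}$. Hence

$$\|g_1-g_1(\cdot-y/\Omega)\|\le\Omega^{-1}|y|e^{|y|/2}\|\nabla g_1\|.$$

Define $\phi$ by $\hat\phi(\omega)=\prod_j\exp(1-\cosh\omega_j)$. Then $\int\phi=1$, and shifting contours to $\mathrm{Im}\,\omega_j=\pm1$ gives $|\phi(y)|\le Ce^{-|y|}$. So $\psi=\int\phi(y)g_1(\cdot-y/\Omega)\,\mathrm dy$ satisfies $\|g-\psi\|\le CL^{1-p}s$. Since $\int g_1^2\,\mathrm dx\le e^{CL^p}s^2$, we also have

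$$\|\psi\|_{\mathcal F}^2\le C\int|\hat g_1(\omega)|^2\,\hat\phi(\omega/\Omega)^2e^{C|\omega|^q}\mathrm d\omega\le\exp\big(CL^p+C(\Omega\log\Omega)^q\big)s^2.$$

Taking $L=Cr^{-1/(2p-2)}$ proves Assumption 2 with

$$\Psi(r)=Cr^{-p/(2p-2)}+Cr^{-q/2}\log^q(eR/r).$$

This is integrable if $p>2$ and $q<2$. In the other two cases, $\int_0^R\min\{\Psi,U\}\,\mathrm dr$ is $O(\log U)$ and $O(\log^3U)$, respectively. Theorem 2 gives the three claims. $\square$

*Proof of Proposition 1.* Let $G$ be the Lipschitz bound. Passing to the limit in (6) shows that $\partial_t\mu_t=\lambda\Delta\mu_t+\nabla\cdot(\mu_t(\lambda x+b_t))$ for some field with $|b_t|\le G$. By the superposition principle (Trevisan, 2016, Theorem 2.5), $\mu_t$ is the law of a weak solution of

$$\mathrm dX_t=-(\lambda X_t+b_t(X_t))\mathrm dt+\sqrt{2\lambda}\,\mathrm dB_t.$$

Thus $X_t$ lies within $G/\lambda$ of a vector with law $\mathcal N(0,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2\lambda t}/2$. Set $y=(G/\lambda+\sigma_t)/(1-\sigma_t)\le Ce^{2\lambda t}$. Then $\mu_t(x_1>y)\le\nu(x_1>y+1)$. The total variation distance is therefore at least $\nu(y<x_1\le y+1)\ge\exp(-Ce^{4\lambda t})$, and Pinsker's inequality gives the claim. $\square$

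## E Proof of Theorem 3

**Upper bounds** The Fourier truncation from Appendix D satisfies $\|\psi\|_{\mathcal F}^2\le e^{\Phi(r^{-1/2})}\|\nabla g\|^2$. Theorem 1 therefore applies with $\Psi(r)=\Psi_d(r)+\Phi(r^{-1/2})$. Part 1 follows from

$$\int_0^1\Phi(r^{-1/2})\,\mathrm dr=2\int_1^\infty\Phi(\omega)\omega^{-3}\mathrm d\omega.$$

For the Gaussian kernel, $\Lambda(r)\le C/r$, which gives the upper bound in part 3.

**The target** Now suppose that the integral diverges. Then $\Phi(\omega)/\omega$ is eventually nondecreasing and unbounded. For a large integer $P$, set $s_n=e^{-\Phi(Pn)/2}$. We have $s_{n+1}\le s_1s_n$, and $s_1\to0$ as $P\to\infty$.

Write $\langle j\rangle=1+|j|$ and $b_j=4^{-|j|}\langle j\rangle^{-4}$. With $y=Px_1$, define the density

$$\nu=1-\alpha\sum_{j\ne0}b_je^{ijy}.$$

We first fix $\alpha>0$ small and then take $P$ large. Constants in $O(\cdot)$ below are absolute. Since $b*b\le Cb$, the function $V=-\log\nu$ has Fourier coefficients $\alpha b_j(1+O(\alpha))$ for $j\ne0$.

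**The equation in Fourier variables** The iterates (3) are unique, so they inherit the symmetries of the problem. Hence $\mu_t$ is an even function of $y$. Let $T\in(0,\infty]$ be the first zero of the continuous function $D=D(\mu_t,\nu)$.

When $D>0$, the only critic is $f=\int k(\cdot,x')\,\mathrm d(\mu-\nu)(x')/D$. It depends continuously on $\mu$ in every $C^j$ norm. Passing to the limit in (6) and replacing $\lambda P^2t$ by $t$, we obtain on $[0,T)$

$$\partial_t\mu=\partial_y(\partial_y\mu+\mu\,\partial_yW),\qquad W=V+f/\lambda.$$

Given $f$, this is a linear parabolic equation with smooth initial data and coefficients smooth in space. So $\mu$ is smooth in space, locally uniformly in time, and all series below converge absolutely. The Fourier coefficients of $f$ are bounded by $s_{|j|}\le s_1^{|j|}$. For large $P$, those of $W$ therefore satisfy, at all times,

$$W_j=\alpha b_j(1+O(\alpha)),\qquad j\ne0. \tag{16}$$

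Write $\mu-\nu=\partial_yU$ with $U=\sum_{n\ge1}U_n\sin ny$. Integrating the equation once gives $\partial_tU=U''+W'U'+\nu f'/\lambda$. Moreover,

$$D^2=\frac12\sum_nn^2s_n^2U_n^2,\qquad\frac{f'}\lambda=-\sum_n\Gamma_nU_n\sin ny,\qquad\Gamma_n=\frac{n^2s_n^2}{\lambda D}.$$

In terms of matrices indexed by $l,n\ge1$,

$$\dot U=\big(-\mathsf N+\mathsf C-(\mathsf I-\alpha\mathsf B)\Gamma\big)U,$$

where $\mathsf N=\mathrm{diag}(n^2)$, $\Gamma=\mathrm{diag}(\Gamma_n)$, and

$$\mathsf B_{ln}=b_{l-n}1_{l\ne n}-b_{l+n},\qquad\mathsf C_{ln}=-n\big[(l-n)W_{l-n}+(l+n)W_{l+n}\big].$$

For $l\ne n$, the reflected terms are small:

$$b_{l+n}\le\tfrac1{16}b_{l-n},\qquad(l+n)b_{l+n}\le\tfrac1{16}|l-n|b_{l-n}. \tag{17}$$

The entries of $\mathsf C$ below the diagonal are negative, and they could cancel the positive couplings in $\alpha\mathsf B\Gamma$. To correct these signs, set

$$Y=\mathsf SU,\qquad\mathsf S=\mathsf I+\tfrac34\alpha\mathsf L,\qquad\mathsf L_{ln}=b_{l-n}1_{l>n}.$$

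**Lemma 6.** *For small $\alpha$ and large $P$, we have $\dot Y=\mathsf G(t)Y$ on $[0,T)$, where $\mathsf G$ has nonnegative off-diagonal entries and nonpositive column sums, and*

$$\mathsf G_{nn}\ge-2n^2-2\Gamma_n,\qquad\mathsf G_{n+1,n}\ge\tfrac18\alpha b_1\Gamma_n.$$

*Proof.* Write $O_0(\xi)$ for a matrix with entries bounded by $C\xi b_{l-n}$. Write $O_1(\xi)$ when the bound is $C\xi(l+n)\langle l-n\rangle b_{l-n}$. We have $j+n\le(l+n)\langle l-j\rangle$, and

$$\sum_j\langle l-j\rangle^{-i}\langle j-n\rangle^{-i}\le C\langle l-n\rangle^{-i}\qquad(i=3,4).$$

Hence $O_0(1)O_0(1)=O_0(1)$, and a product of $O_0(1)$ and $O_1(1)$ in either order is $O_1(1)$. By the Neumann series, $\mathsf S^{-1}=\mathsf I+O_0(\alpha)$. This matrix is lower triangular with unit diagonal.

*Diffusion and drift.* The commutator $\mathsf{NS}-\mathsf{SN}$ has entries $\frac34\alpha(l^2-n^2)b_{l-n}1_{l>n}$. Both it and $\mathsf C$ are $O_1(\alpha)$. Thus

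$$\mathsf S(-\mathsf N+\mathsf C)\mathsf S^{-1}=-\mathsf N+\mathsf A,\qquad\mathsf A=\mathsf{NS}-\mathsf{SN}+\mathsf C+O_1(\alpha^2).$$

By (16) and (17), for $l\ne n$,

$$\frac{\mathsf A_{ln}}{\alpha|l-n|b_{l-n}}\ge-C\alpha(l+n)+\begin{cases}\frac34(l+n)-\frac{17}{16}n,&l>n,\\[2pt]\frac{15}{16}n,&l<n.\end{cases}$$

In both cases the last term is at least $\frac7{32}(l+n)$. So $\mathsf A_{ln}\ge0$ for small $\alpha$. Also $\sum_l|\mathsf A_{ln}|\le C\alpha n$.

*Critic.* For large $P$, $\Gamma_{n+1}/\Gamma_n\le4s_1^2\le\alpha$. Triangularity then gives $\Gamma\mathsf S^{-1}\Gamma^{-1}=\mathsf I+O_0(\alpha^2)$. Therefore

$$\mathsf S(\mathsf I-\alpha\mathsf B)\Gamma\mathsf S^{-1}=(\mathsf I-\mathsf H)\Gamma,\qquad\mathsf H=\alpha\mathsf B-\tfrac34\alpha\mathsf L+O_0(\alpha^2).$$

By (17), $\mathsf H_{ln}\ge(\frac{15}{16}-\frac34-C\alpha)\alpha b_{l-n}\ge\frac18\alpha b_{l-n}$ for $l\ne n$. Also $\sum_l|\mathsf H_{ln}|\le C\alpha$.

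The matrix $\mathsf G=-\mathsf N+\mathsf A-(\mathsf I-\mathsf H)\Gamma$ has all the stated properties. $\square$

**The cascade** The uniform source has $U_n(0)=2\alpha b_n/n>0$, so $Y(0)\ge0$. By Lemma 6, the negative parts satisfy $\frac{\mathrm d}{\mathrm dt}Y_l^-\le\sum_n\mathsf G_{ln}Y_n^-$ a.e. Summing over $l$ shows that $\sum_lY_l^-$ is nonincreasing. Hence $Y\ge0$ on $[0,T)$.

Let $M=16/(\alpha b_1)$ and $Z_n=\sum_{l\le n}M^lY_l$. For $l<n$, the loss $2M^l\Gamma_lY_l$ in mode $l$ is offset by the gain $M^{l+1}\mathsf G_{l+1,l}Y_l$ in mode $l+1$. Thus

$$\dot Z_n\ge-2(n^2+\Gamma_n)Z_n.$$

By triangularity, $Z_n\le4M^n\max_{l\le n}|U_l|$, and so

$$D\ge\frac{s_nZ_n}{6M^n}. \tag{18}$$

With $z_n=6M^ns_n/\lambda$ for $n\ge1$, this says that $\Gamma_nZ_n\le n^2z_n$. Consequently,

$$\dot Z_n\ge-2n^2(Z_n+z_n).$$

Set $z_0=Z_1(0)=32$. For large $P$, the sequence $(z_n)_{n\ge0}$ is decreasing. Define $t_0=0$ and

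$$t_n=\sum_{l=1}^n\frac{\log(z_{l-1}/z_l)}{4l^2}.$$

Since $Z_{n+1}\ge Z_n$, induction and ODE comparison give

$$Z_n(t)\ge z_{n-1}e^{-4n^2(t-t_{n-1})}\ge z_n\qquad\text{on }[t_{n-1},t_n]\cap[0,T).$$

By (18),

$$D(\mu_t,\nu)\ge\lambda^{-1}e^{-\Phi(Pn)}\qquad\text{for }t\le t_n,\ t<T. \tag{19}$$

Continuity of $D$ forces $T>t_n$ for every $n$. For $l\ge2$,

$$\log(z_{l-1}/z_l)=\tfrac12\big(\Phi(Pl)-\Phi(P(l-1))\big)-\log M.$$

Summation by parts gives $t_n\ge c\sum_{l\le n}\Phi(Pl)l^{-3}-C$, where $C$ may now depend on $\alpha$, $P$ and $\Phi$. The sum diverges with the integral. Hence $T=\infty$, which proves part 2.

For the Gaussian kernel, $t_n\ge c\log n-C$ and $\Phi(Pn)\le Cn^2$. The lower bound in part 3 follows from (19) and $\lambda E\ge D$. $\square$

## F Background

The objective and Sup-MMD come from DTS. Exponential convergence for convex functionals with entropy is due to Nitanda et al. (2022) and Chizat (2022), and Lemma 2 extends their entropy sandwich. Lascu et al. (2024) prove linear convergence of proximal schemes. Regularized MMD flows are known to converge exponentially up to a residual term (Chen et al., 2024; Tian et al., 2026). For the squared Coulomb MMD plus entropy, Lee & Ghosal (2026) show that the bias has exactly the order of the temperature, in contrast with Remark 2.

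That an unsquared data term can leave the minimizer unbiased is the exact penalization principle (Burger & Osher, 2004). Bounds such as (4) are familiar from maximum entropy estimation (Altun & Smola, 2006). Those results concern the minimizer, whereas ours concern the time needed to reach it.

Finite extinction times are known for homogeneous gradient flows (Bungert & Burger, 2019), and they follow from suitable Łojasiewicz inequalities in metric spaces (Hauer & Mazón, 2017). Lemma 4 is a discrete form of that deduction, and the new inequality is (10). Integral tests for extinction also arise for heat equations with absorption (Belaud & Shishkov, 2007).

The idea of controlling low frequencies while high ones dissipate goes back to Lebeau & Robbiano (1995), and Xiang (2020) uses it to design time-varying stabilizing feedback. In (1), the critic selects the frequency band without a schedule. Assumption 3 is the type of inequality used by Davies & Simon (1984), and Lemma 5 follows the flow interchange idea of Matthes et al. (2009).
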